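\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\rb}{\mathsf{b}}
\newcommand{\ob}{\mathsf{o}}
\newcommand{\pol}{\mathsf{p}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\dist}{\mathsf{d}}
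\newcommand{\hX}{\widehat{X}}
\newcommand{\hm}{\widehat{m}}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Graphon Games with Systemic Jumps and the Limits of\\ Approximate Nash Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic games on dense weighted networks in which the players control their drift, volatility and jump sizes, and large jumps are passed on to neighbors with the mean field factor $1/n$. The L\'evy measure $\nu$ is symmetric and satisfies $\rho\,\nu(|e|>\rho)\to\lambda<\infty$ as $\rho\to\infty$. The driving noises are independent across players. If $\lambda>0$, a common noise nevertheless appears in the limit, and its law depends on the players' actions. We construct the corresponding graphon game. For bounded Lipschitz coefficients, a compact action set and open-loop controls with public randomization, we prove that the limits of approximate Nash equilibria of the finite games are exactly the limits, as $\varepsilon\to0$, of $\varepsilon$-equilibria of the graphon game, and that such equilibria exist. No convexity, monotonicity, nondegeneracy or uniqueness is assumed. For $\lambda>0$ and simple graphs, we also prove that the equilibria converge for all such games if and only if the graphs converge to a graphon.
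\end{abstract}

\section{Introduction}

Mean field games originate with Lasry and Lions \cite{LL} and Huang, Malham\'e and Caines \cite{HMC}. They replace a large symmetric game by the problem of one player facing a flow of distributions. When the players sit on a dense network, the network is in turn replaced by its limit, a graphon \cite{BCLSV,Lov}. We refer to \cite{PO} for static graphon games, to \cite{ACL,CH,LS} for dynamic ones, and to \cite{BCW} for the underlying particle systems.

Amini, Cao and Sulem \cite{ACS} brought controlled volatility and controlled jumps into this theory. Starting from a graphon equilibrium, assumed unique, they construct approximate Nash equilibria of the finite games. Their motivation is systemic risk, with jumps standing for sudden events in a financial network. In their model, however, the jumps are independent and square integrable. They average out, the limiting flow is deterministic, and no systemic event survives. This leaves two questions open. What is the limiting game when the jump of one player can move the whole network? And is the graphon then the right description of the network?

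In this paper we answer both questions for bounded coefficients and symmetric jumps. We let the network act in the jump term with the scaling that it has in the drift and the volatility: a large jump $e$ of player $j$ moves player $i$ by
\[
\tfrac1n\,\zeta^n_{ij}\,\gamma(X_i,X_j,\alpha_j)\,e ,
\]
where $\zeta^n_{ij}$ is the weight of their link and $\alpha_j$ is the action of $j$. The relevant parameter is $\lambda=\lim_{\rho\to\infty}\rho\,\nu(|e|>\rho)$. It vanishes when large jumps have a finite mean, and it is positive for Zipf tails. In the latter case jumps of order $n$ occur somewhere in the population at a rate of order one. They form a common noise of Cauchy type, which each player takes as given although the population controls it. Our results are the following.

\begin{itemize}
\item We construct a graphon game driven by this noise. When the networks converge in cut norm, every approximate equilibrium of a large finite game is close to one of the graphon game, and conversely (Theorem~\ref{thm:main}). This identifies the set of limits of approximate Nash equilibria. The set is nonempty and compact, and each of its points is reached with a Nash error that vanishes uniformly over the players (Corollary~\ref{cor:main}).
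\item For weighted networks, cut norm convergence is required of every continuous function of the weights, and the limit depends on more than their means. The two sampling schemes of \cite{ACS}, with weights and with probabilities, have the same limit there. Here they lead to different equilibria (Example~\ref{ex:sampling}).
\item For $\lambda>0$ and simple graphs, graph convergence is also necessary. There is a single game in dimension two whose limiting law determines every subgraph density (Theorem~\ref{thm:rigid}).
\end{itemize}

The controls are open-loop. In the finite games they may depend on all the noises and on payoff-irrelevant lotteries. The coefficients are bounded and Lipschitz, and all players have the same initial state and L\'evy measure. In these last respects we are more restrictive than \cite{ACS}, and we give no rates. We prove that the graphon game has $\varepsilon$-equilibria for all $\varepsilon>0$, but not that it has an exact one.

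The emergence of common noise from independent jumps is known for particle systems without control. Simultaneous light-tailed jumps of size $1/n$ only produce a drift \cite{ADF}. Under the scaling of a central limit theorem they produce a common Brownian motion \cite{ELL} or a common stable process \cite{LLM}. Common jumps are derived from independent heavy-tailed shocks in the mean field contagion model of \cite{default}. These works do not concern games or graph limits. For games, Lacker \cite{Lac} characterized the limits of open-loop approximate equilibria of symmetric diffusion games, and Djete \cite{Dj1} described such limits through approximate solutions of the limiting game, as we do. The closest result on networks is Djete's two-sided limit theorem \cite{Dj2}. It covers closed-loop strategies and local interactions, which we do not, but its volatility is uncontrolled and nondegenerate, there are no jumps, and the common noise is an exogenous Brownian motion. To our knowledge, Theorem~\ref{thm:main} with $\lambda>0$ is new even on the complete graph.

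The main difficulty is that two networks that are close in cut norm may have unrelated neighborhoods. A shock then hits different players in the two networks, so the games cannot be coupled player by player. Instead we compare both the finite game and the graphon game with one game in discrete time and space, in the spirit of Markov chain approximations \cite{KD}. A martingale argument shows that, over one period, arbitrarily correlated controls have nearly the aggregate effect of independent ones. These independent controls can only be identified at the end of the period, and we compensate by letting a deviating player act one period late.

Section~\ref{sec:setup} contains the notation and assumptions. Sections~\ref{sec:graphon} and~\ref{sec:finite} introduce the graphon game and the finite games. Section~\ref{sec:skeleton} develops the discrete approximation. The limit theorem is proved in Section~\ref{sec:nash} and the necessity of graph convergence in Section~\ref{sec:rigid}. Section~\ref{sec:conclusion} concludes.

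\section{Probability graphons and standing assumptions}\label{sec:setup}

Fix $T>0$ and write $I=[0,1]$ and $\RR_*=\RR\setminus\{0\}$. The cut norm of a bounded function $D$ on $I^2$ is $\|D\|_\square=\sup_{B,B'}|\int_{B\times B'}D|$. A \emph{network} is a symmetric matrix $\zeta^n\in[0,1]^{n\times n}$, identified with a step function on $I^2$. We use the following limit object from \cite{ADW,LSz}.

\begin{definition}[Probability graphon]
A probability graphon is a symmetric measurable map $\bG:I^2\to\cP([0,1])$. We put $\bG\phi(u,v)=\int\phi\,d\bG(u,v)$. We write $\zeta^n\to\bG$ if $\|\phi(\zeta^n)-\bG\phi\|_\square\to0$ for every continuous $\phi:[0,1]\to\RR$, where $\phi$ is applied entrywise.
\end{definition}

Here and below, $n$ may tend to infinity along a subsequence. For simple graphs, the definition says that $\|\zeta^n-G\|_\square\to0$ for an ordinary graphon $G$ and that $\bG=\mathrm{Bernoulli}(G)$.

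Let $\cM$ be the set of nonnegative measures on $\RR^d$ of mass at most one, with the bounded Lipschitz norm $\|\cdot\|_*$. The next two assumptions hold throughout.

\begin{assumption}[Coefficients]\label{ass:coef}
The action set $A$ is a compact metric space. The functions
\[
(b,\sigma,f):\RR^d\times\cM\times A\to\RR^d\times\RR^{d\times d}\times\RR,\quad
g:\RR^d\times\cM\to\RR,\quad \gamma:\RR^d\times\RR^d\times A\to\RR^d
\]
are bounded and continuous. They are Lipschitz in the state and measure variables, uniformly in the action. The function $\ell:\RR^d\times\RR_*\times A\to\RR^d$ is continuous, and both $|\ell(x,e,a)|$ and its Lipschitz constant in $x$ are at most $C(|e|\wedge1)$.
\end{assumption}

\begin{assumption}[L\'evy measure]\label{ass:levy}
The measure $\nu$ on $\RR_*$ is symmetric, $\int(e^2\wedge1)\,\nu(de)<\infty$, and the limit $\lambda=\lim_{\rho\to\infty}\rho\,\nu(|e|>\rho)$ exists and is finite.
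\end{assumption}

Players randomize by means of \emph{lotteries}. A family of lotteries consists of independent uniform variables, countably many of which are revealed at each time in $T\mathbb{Q}_+$. They enter neither the dynamics nor the payoffs. A lottery variable is \emph{fresh} if our constructions use it for no other purpose. All noises are defined on $[0,\infty)$, and all filtrations are augmented as usual.

We regard paths as elements of the Polish space $\cX=L^0([0,T],dt+\delta_T;\RR^d)$, with the metric $\int_0^T|x_t-\tilde x_t|\wedge1\,dt+|x_T-\tilde x_T|\wedge1$. We give $\cP(I\times\cX)$ the Wasserstein-1 distance, and $\cP(\cP(I\times\cX))$ the Wasserstein-1 distance $\cW$ built on it. An \emph{outcome} is an element of $\cP(\cP(I\times\cX))\times\RR$, and $\dist$ is the sum metric on this complete space. The constant $C$ depends only on $T$, $\nu$ and the coefficients. Further dependence is shown by subscripts.

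\section{Graphon games with systemic jumps}\label{sec:graphon}

A player is a point $\omega$ of a canonical probability space $(\Omega^1,\PP^1)$. This space carries the following independent objects: a uniform label $U\in I$, a Brownian motion $W$, a Poisson measure $N$ with intensity $dt\,\nu(de)$, private lotteries, and uniform variables $(\chi_{p,l})_{p\in\mathbb{Z},l\ge1}$.

The public space $(\Omega^0,\PP^0)$ carries public lotteries and an independent Poisson measure $N^0$ on $\RR_+\times\RR_*\times\Omega^1$ with intensity
\[
dt\,\nu_\infty(dz)\,\PP^1(d\omega'),\qquad \nu_\infty(dz)=\frac{\lambda}{2z^2}\,dz .
\]
These generate the public filtration $\FF^0$. An atom $(t,z,\omega')$ is a systemic jump of size $z$ whose \emph{source} is the player $\omega'$. Marking a jump by an independent copy of the process goes back to Tanaka \cite{Tan}.

We work on $\Omega^0\times\Omega^1$ under the product measure $\PP$. For a random variable $Y$ we write $Y'=Y(\omega^0,\omega')$ for its value at a second player. The brackets $\av{\cdot}$ and $\av{\cdot}'$ denote integration in $\omega$ and in $\omega'$.

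Each atom reaches the player $\omega$ with a \emph{weight} $w$ of law $\bG(U,U')$, drawn independently for different atoms. To be precise, for the $l$-th atom with $2^p<|z|\le2^{p+1}$ we let $w$ be the $\chi_{p,l}(\omega)$-quantile of $\bG(U,U')$. The player's filtration $\FF$ is generated by $\FF^0$, $U$, $W$, $N$, the private lotteries, and the weights of the atoms that have already occurred. A \emph{control} is an $A$-valued $\FF$-predictable process. It is called a \emph{profile} when the whole population uses it.

Put $\kappa_\phi=\bG\phi(U,U')$. The neighborhood measure of a process $Y$ is $M^Y_t=\av{\kappa_{\mathrm{id}}\,\delta_{Y'_t}}'$. For adapted RCLL processes $Z,Y$ and controls $\beta,\alpha$, let
\begin{equation}\label{eq:Phi}
\begin{split}
\Phi_t(Z,\beta;Y,\alpha)={}&\int_0^tb(Z_s,M^Y_s,\beta_s)\,ds+\int_0^t\sigma(Z_s,M^Y_s,\beta_s)\,dW_s
+\int_0^t\!\!\int\ell(Z_{s-},e,\beta_s)\,\widetilde N(ds,de)\\
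&+\int_0^t\!\!\int w\,\gamma(Z_{s-},Y'_{s-},\alpha'_s)\,z\,N^0(ds,dz,d\omega').
\end{split}
\end{equation}
Since $\cF_t\subset\cF^0_t\otimes\mathcal{B}(\Omega^1)$ up to null sets, $Y'_{s-}$ and $\alpha'_s$ are predictable integrands for $N^0$. The last integral is a principal value at $z=0$. By symmetry, its part over $|z|\le K$ is a square integrable martingale for every $K$.

The state $X$ of the population under a profile $\alpha$, and the state $X^\beta$ of a player who deviates to $\beta$, solve
\begin{equation}\label{eq:dyn}
X=\Phi(X,\alpha;X,\alpha),\qquad X^\beta=\Phi(X^\beta,\beta;X,\alpha).
\end{equation}
We write $\Phi^K$ for $\Phi$ with the atoms $|z|>K$ removed from the last integral, and we call the resulting equations \emph{truncated}. The same localization is used in \cite{LLM}.

\begin{proposition}[Well-posedness]\label{prop:wp}
The equations \eqref{eq:dyn} and their truncations have unique solutions on $[0,T]$. The full and truncated solutions coincide outside a public event of probability at most $C/K$.
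\end{proposition}

\begin{proof}
For $n=\infty$ and all $\rho>0$,
\begin{equation}\label{eq:tails}
\nu_n(|z|>\rho)\le C/\rho,\qquad \int_{|z|\le\rho}z^2\,\nu_n(dz)\le C\rho .
\end{equation}
Also $\|M^Y_t-M^{\tilde Y}_t\|_*\le\av{|Y'_t-\tilde Y'_t|}'$. Doob's inequality therefore gives
\begin{equation}\label{eq:lip}
\EE\sup_{s\le t}\bigl|\Phi^K_s(Z,\beta;Y,\alpha)-\Phi^K_s(\tilde Z,\beta;\tilde Y,\alpha)\bigr|^2
\le C_K\int_0^t\EE\bigl[|Z_s-\tilde Z_s|^2+|Y_s-\tilde Y_s|^2\bigr]ds .
\end{equation}
Picard iteration and Gronwall's lemma settle the truncated equations. The time $\tau_K$ of the first atom with $|z|>K$ is a public stopping time, so the same estimate gives uniqueness on $[0,\tau_K)$. Since $\PP(\tau_K\le T)\le C/K$, the truncated solutions patch together.
\end{proof}

The payoff of $\beta$ against $\alpha$ is
\[
J(\beta;\alpha)=\EE\Bigl[\int_0^Tf(X^\beta_t,M^X_t,\beta_t)\,dt+g(X^\beta_T,M^X_T)\Bigr].
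\]
We put $J(\alpha)=J(\alpha;\alpha)$, $V(\alpha)=\sup_\beta J(\beta;\alpha)$ and $\cE(\alpha)=V(\alpha)-J(\alpha)$. The distribution of labels and paths in the population is the random measure $\mu^\alpha=\av{\delta_{(U,X)}}$. The outcome of $\alpha$ is $\cO(\alpha)=(\cL(\mu^\alpha),J(\alpha))$.

\begin{definition}[Graphon equilibria]
A profile $\alpha$ is an $\varepsilon$-equilibrium if $\cE(\alpha)\le\varepsilon$. The set of equilibrium outcomes of the graphon game is
\[
\cN(\bG)=\bigcap_{\varepsilon>0}\overline{\{\cO(\alpha):\cE(\alpha)\le\varepsilon\}} .
\]
\end{definition}

If $\lambda=0$, then $N^0$ vanishes and we have a graphon game of the type studied in \cite{ACS}, with public randomization.

\section{Large finite network games}\label{sec:finite}

\subsection{Finite games with transmitted jumps}

Let $W_i$, $N_i$, $i\in[n]$, be independent Brownian motions and Poisson measures with intensity $dt\,\nu(de)$. There is one family of lotteries for each player and one public family. Every player observes all of these objects, and chooses an $A$-valued control $\alpha_i$ that is predictable for the filtration they generate. With $M_i=\frac1n\sum_j\zeta^n_{ij}\delta_{X_j}$, the states start at $0$ and follow
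\begin{equation}\label{eq:finite}
\begin{split}
dX_i(t)={}&b(X_i,M_i,\alpha_i)\,dt+\sigma(X_i,M_i,\alpha_i)\,dW_i+\int\ell(X_i(t-),e,\alpha_i(t))\,\widetilde N_i(dt,de)\\
&+\frac1n\sum_{j=1}^n\zeta^n_{ij}\int_{|e|>1}\gamma(X_i(t-),X_j(t-),\alpha_j(t))\,e\,N_j(dt,de).
\end{split}
\end{equation}
The payoff and the Nash error of player $i$ are
\[
J_i(\alpha)=\EE\Bigl[\int_0^Tf(X_i,M_i,\alpha_i)\,dt+g(X_i(T),M_i(T))\Bigr],\qquad
\epsilon_i(\alpha)=\sup_{\beta_i}J_i(\beta_i,\alpha_{-i})-J_i(\alpha).
\]
Deviations are open-loop: the other players keep their control processes.

We write this game in the notation of Section~\ref{sec:graphon}. Let $(\Omega^0,\FF^0)$ carry all the noises and lotteries, and let $\Omega^1=[n]$ with the uniform law. For $\omega=i$ and $\omega'=j$, put
\[
U=i/n,\qquad (W,N)=(W_i,N_i),\qquad w=\zeta^n_{ij},\qquad \kappa_\phi=\phi(\zeta^n_{ij}).
\]
The filtration $\FF$ is generated by $\FF^0$ and $U$. Let $N^0$ have an atom $(t,e/n,j)$ for each atom $(t,e)$ of $N_j$ with $|e|>1$. It is a Poisson measure with intensity $dt\,\nu_n(dz)\,\PP^1(d\omega')$, where $\nu_n$ is symmetric and
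\[
\nu_n(|z|>\rho)=n\,\nu(|e|>n\rho\vee1)\longrightarrow\lambda/\rho=\nu_\infty(|z|>\rho).
\]
The first bound in \eqref{eq:tails} holds uniformly in $n$, and the second follows from it by integration. Equation \eqref{eq:finite} is now the first equation in \eqref{eq:dyn}. Proposition~\ref{prop:wp} and the definitions of $J$, $V$, $\cE$ and $\cO$ thus apply to \emph{game $n$} for every $n\le\infty$, with constants independent of $n$ and of the network.

\subsection{Stability estimates}

Put $\|Y\|^2=\sup_{t\le T}\EE|Y_t|^2$. By \eqref{eq:lip} and Gronwall's lemma, the truncated solutions satisfy
\begin{equation}\label{eq:stab}
\begin{split}
\|X-Y\|&\le C_K\|Y-\Phi^K(Y,\alpha;Y,\alpha)\|,\\
\|X^\beta-Z\|&\le C_K\bigl(\|X-Y\|+\|Z-\Phi^K(Z,\beta;Y,\alpha)\|\bigr)
\end{split}
\end{equation}
for all adapted RCLL processes $Y,Z$ of finite norm.

For finite $n$, the payoff $J(\beta;\alpha)$ ignores the effect of a deviation on the other players. We check that this effect is small. Let $J_i(\beta_i;\alpha)$ be this payoff conditioned on $\omega=i$, and put $\cE_i(\alpha)=\sup_{\beta_i}J_i(\beta_i;\alpha)-J_i(\alpha)\ge0$. Then $\cE=\frac1n\sum_i\cE_i$.

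\begin{lemma}[Small sets of players]\label{lem:few}
There is a nondecreasing function $\varpi$ with $\varpi(0+)=0$, independent of $n$ and $\zeta^n$, with the following property. If $\alpha$ and $\tilde\alpha$ differ for at most $\rho n$ players, then
\[
\dist(\cO(\alpha),\cO(\tilde\alpha))\le\varpi(\rho),\qquad
\sup_{i,\beta_i}|J_i(\beta_i;\alpha)-J_i(\beta_i;\tilde\alpha)|\le\varpi(\rho).
\]
In particular, $|\epsilon_i(\alpha)-\cE_i(\alpha)|\le\varpi(1/n)$ for all $i$.
\end{lemma}

\begin{proof}
Let $X,\tilde X$ be the truncated states. Replacing $\tilde\alpha$ by $\alpha$ in $\Phi^K(\tilde X,\tilde\alpha;\tilde X,\tilde\alpha)$ changes the bounded coefficients only when the player or the source is one of the $\rho n$ players. Hence $\|X-\tilde X\|^2\le C_K\rho$ by \eqref{eq:stab}. The population enters \eqref{eq:Phi} only through $M^Y$ and through uniformly chosen sources. Gronwall's lemma conditional on $\omega=i$ therefore shows that the two states controlled by $\beta_i$ differ by at most $C_K\rho$ in mean square. We may take $\varpi(\rho)=\inf_K(C/K+C_K\sqrt\rho)$. The last claim follows by taking $\tilde\alpha=(\beta_i,\alpha_{-i})$, for which $J_i(\beta_i;\tilde\alpha)=J_i(\tilde\alpha)$.
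\end{proof}

\section{Approximation by a discrete game}\label{sec:skeleton}

In this section and the next we assume that $\zeta^n\to\bG$. Fix $0<\delta<1<K$, a time step $h=T/L\le1$ with $L\in\mathbb N$, and a number of types $r$.

Put $t_k=kh$ and call $(t_k,t_{k+1}]$ \emph{period $k$}. A \emph{shock} is an atom of $N^0$ with $\delta<|z|\le K$. Shocks arrive at a rate $\Lambda_n\le C/\delta$, and $\Lambda_n\to\Lambda_\infty$. Let $B_k$ be the event that period $k$ contains a shock.

The \emph{own noise} of a player consists of $W$ and the restriction of $N$ to $|e|\le1/h$. We take $n>1/(\delta h)$, so that own noises are independent of the shocks. They then remain Brownian motions and Poisson measures for the larger filtration
\[
\cG_t=\cF_t\vee\sigma(\text{all shocks})\quad(n<\infty),\qquad \cG_t=\cF_t\vee\cF^0_\infty\quad(n=\infty).
\]

The \emph{type} of a player is $\theta=\lceil rU\rceil$. Let $\overline\bG(\theta,\theta')$ be the average of $\bG$ over the corresponding square of side $1/r$. We also view $\overline\bG$ as a step function on $I^2$.

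We call a quantity \emph{negligible} if, for fixed $K,\delta,h$, its absolute value is at most some $\varrho(r,n)$ with
\[
\lim_{r\to\infty}\limsup_{n\to\infty}\varrho(r,n)=\lim_{r\to\infty}\varrho(r,\infty)=0,
\]
uniformly in all the controls and strategies involved. We write $\approx$ for equality up to a negligible quantity. For vectors indexed by finite sets, $|\cdot|_1$ is the $\ell^1$ norm.

\subsection{The discrete game}

Let $z\mapsto[z]$ round the shock sizes down to $h\mathbb{Z}$, and let $\nu^h_n(z)$ be the rate of shocks with rounded size $z$. Then $\nu_n^h\to\nu^h_\infty$. Let $a\mapsto[a]$ be a Borel map from $A$ to a finite subset of $A$ that moves points by at most $h$. Let $\pi$ be the projection onto the ball of radius $1/h$ in $\RR^d$. Finally, let $\cR x$ be the unbiased random rounding of each coordinate of $x$ to a neighboring point of $h^2\mathbb{Z}$. Thus $|\cR x-x|\le Ch^2$, and the law of $\cR x$ is Lipschitz in $x$.

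\paragraph{Programs.} A \emph{program} $\sa$ is an $A$-valued process on $[0,h]$ that is predictable for the filtration generated by one uniform variable and one own noise. Given a position $x$ and a measure $M$, it produces the increment
\begin{equation}\label{eq:Xi}
\Xi=\int_0^hb(x,M,\sa_t)\,dt+\int_0^h\sigma(x,M,\sa_t)\,dW_t+\int_0^h\!\!\int_{|e|\le1/h}\ell(x,e,\sa_t)\,\widetilde N(dt,de)
\end{equation}
and the finite-dimensional random vector
\begin{equation}\label{eq:Psi}
\Psi=\Bigl(\delta_{\cR(x+\pi\Xi)},\ \int_0^hf(x,M,\sa_t)\,dt,\ \int_0^he^{-\Lambda_\infty t}\delta_{[\sa_t]}\,dt\Bigr).
\end{equation}
Note that $|\Psi|_1\le C$. We write its mean as $\overline\Psi(x,M,\sa)=(P,R,Q)$, where $Q=Q_\sa$ depends only on $\sa$. The set $\cK(x,M)$ of all these means is convex, since the uniform variable can be used to mix programs. Let $H(x,M,\xi)=\sup_\sa\xi\cdot\overline\Psi(x,M,\sa)$ be its support function.

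Below, $x$ ranges over a finite set and $M$ is supported on a finite set. Moreover $\overline\Psi$ is Lipschitz in $M$, uniformly in $\sa$. So for each $\varepsilon>0$ there is a finite set of programs whose means are $\varepsilon$-dense in every $\cK(x,M)$. We call it an \emph{$\varepsilon$-net}.

\paragraph{Dynamics.} The state of a player at step $k$ is $s=(\theta,x_0,\dots,x_k)$ with $x_0=0$. We write $\theta_s$ for its type and $x_s$ for its last position. The moves defined below are bounded and end on a lattice, so the states at step $k$ lie in a fixed finite set $\sS_k$. The population has a distribution $m_k\in\cP(\sS_k)$, where $m_0$ is uniform over the types. A player of type $\theta$ sees the measure
\[
\sM_k(\theta)=\sum_{s'}m_k(s')\,(\overline\bG\,\mathrm{id})(\theta,\theta_{s'})\,\delta_{x_{s'}} .
\]
At each step $k<L$ there is a public event $y_k$, of one of two kinds.
\begin{itemize}
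\item A \emph{policy} is a map $\pol$ from $\sS_k$ to programs. A player in state $s$ then chooses a program $\sa$, appends a position of law $P$ and earns $R$, both evaluated at $(x_s,\sM_k(\theta_s),\sa)$.
\item A \emph{mark} is a triple $c=(s',a,z)$ consisting of a state in $\sS_k$, a rounded action and a rounded size. A player in state $s$ then earns nothing and appends $\cR(x_s+w\gamma(x_s,x_{s'},a)z)$, where $w$ has law $\overline\bG(\theta_s,\theta_{s'})$. We denote this transition kernel by $\Gamma_c$.
\end{itemize}
The distribution $m_{k+1}$ is the image of $m_k$ when, under a policy $\pol$, each player chooses $\pol(s)$. Thus $m_k$ is a function of the history $y_{<k}$. The terminal reward is $g(x_s,\sM_L(\theta_s))$.

\paragraph{Plans and replies.} A \emph{plan} $q$ specifies a finitely supported law $q(\cdot\,|\,y_{<k})$ on policies after each history. The histories considered consist of arbitrary marks and of policies in these supports, so there are finitely many. The plan defines a law $\PP^q$ on histories by
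\begin{equation}\label{eq:plan}
\begin{split}
\PP^q(y_k=\pol\,|\,y_{<k})&=e^{-\Lambda_\infty h}\,q(\pol\,|\,y_{<k}),\\
\PP^q(y_k=(s,a,z)\,|\,y_{<k})&=\nu^h_\infty(z)\,m_k(s)\sum_\pol q(\pol\,|\,y_{<k})\,Q_{\pol(s)}(a).
\end{split}
\end{equation}
These numbers sum to one because $\Lambda_\infty\int_0^he^{-\Lambda_\infty t}dt=1-e^{-\Lambda_\infty h}$.

A \emph{reply} $\rb$ chooses a program $\rb(y_{\le k},s)$ whenever $y_k$ is a policy. Given $y$, the state of a player who uses $\rb$ is a Markov chain started from $m_0$. Let $m_k^\rb$ be its law at step $k$, and let $\mathsf j(\rb,y)$ be its expected total reward. The \emph{obedient} reply is $\ob(y_{\le k},s)=y_k(s)$, so that $m_k^\ob=m_k$. We put
\[
\sJ(q)=\EE^q\,\mathsf j(\ob,y),\qquad \sV(q)=\sup_\rb\EE^q\,\mathsf j(\rb,y),\qquad \cO(q)=(\cL^q(m_L),\sJ(q)).
\]
In the last expression a state is identified with the label $\theta/r$ and the step path that takes the value $x_k$ from time $t_k$.

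By dynamic programming, $\sV(q)=\sum_sm_0(s)v_0(s)$, where $v_L$ is the terminal reward and
\begin{equation}\label{eq:bellman}
\begin{split}
v_k(y_{<k},s)&=\sum_{y_k}\PP^q(y_k\,|\,y_{<k})\,u_k(y_{\le k},s),\\
u_k(y_{\le k},s)&=\begin{cases}\sup_\sa\bigl\{R+\sum_xP(x)\,v_{k+1}(y_{\le k},(s,x))\bigr\}&\text{if $y_k$ is a policy},\\[2pt]
\sum_{\tilde s}\Gamma_{y_k}(s,\tilde s)\,v_{k+1}(y_{\le k},\tilde s)&\text{if $y_k$ is a mark}.\end{cases}
\end{split}
\end{equation}
These functions are bounded by $C$.

\begin{lemma}\label{lem:exist}
For every $\varepsilon>0$ there is a plan with $\sV(q)-\sJ(q)\le\varepsilon$.
\end{lemma}

\begin{proof}
This is the usual fixed point argument for anonymous games with aggregate shocks, cf.\ \cite{BB}. Fix an $\varepsilon'$-net. Consider the plans that prescribe a single policy after each history, whose programs are mixtures of elements of the net. A history is then determined by its marks and their dates. These plans are thus parametrized by a finite product of simplices.

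Restrict the supremum in \eqref{eq:bellman} to the net. The distributions $m_k$, the probabilities \eqref{eq:plan} and the restricted value functions are continuous in the mixing weights. Assign to each plan all the plans that, after every history and in every state, mix only its maximizers in \eqref{eq:bellman}. This correspondence has a closed graph and nonempty convex values, so it has a fixed point by Kakutani's theorem. At the fixed point, the obedient reply attains the restricted value by backward induction. The restricted value is within $CL\varepsilon'$ of $\sV(q)$.
\end{proof}

\subsection{Discretization of the controlled dynamics}

We return to game $n\le\infty$. The convergence of the networks is used only through the following lemma.

\begin{lemma}\label{lem:cut}
Let $\phi$ be continuous and let $D_\phi=\kappa_\phi-\overline\bG\phi(\theta,\theta')$. Uniformly over measurable maps $S:\Omega^1\to\sS_k$,
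\[
\Bigl\langle\sum_s\bigl|\av{\one_{\{S=s\}}D_\phi}\bigr|\Bigr\rangle'\approx0 .
\]
The same holds with the roles of $\omega$ and $\omega'$ exchanged.
\end{lemma}

\begin{proof}
For every kernel $D$ and Borel set $B$ we have $\int|\int_BD(u,v)\,du|\,dv\le2\|D\|_\square$. For finite $n$, identify the players with intervals of length $1/n$. The type of the player containing $u$ equals $\lceil ru\rceil$ outside a set of measure at most $r/n$. Splitting $D_\phi$ at $\bG\phi$, we bound the left side by
\[
2|\sS_k|\,\|\phi(\zeta^n)-\bG\phi\|_\square+\|\bG\phi-\overline\bG\phi\|_{L^1}+4\|\phi\|_\infty r/n .
\]
For $n=\infty$ only the middle term is present. That term tends to zero as $r\to\infty$, since block averages converge in $L^1$. The last statement follows by symmetry.
\end{proof}

A \emph{run} is a random history $y$ with finitely many values, such that $y_k$ is $\cF^0_{t_{k+1}}$-measurable and is a mark exactly on $B_k$. It determines $m_k$ and $\sM_k$, which are known at time $t_k$.

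Given a run, a control $\beta$ and a lag $\iota\in\{0,1\}$, we define a \emph{chain} $S_k=(\theta,\hX_0,\dots,\hX_k)$ with $\hX_0=0$. Let $\Xi_k$ and $\Psi_k$ be given by \eqref{eq:Xi} and \eqref{eq:Psi} with $(x,M)=(\hX_k,\sM_k(\theta))$, using $\beta$ and the own noise over period $k+\iota$. Set
\[
\hX_{k+1}=\begin{cases}\cR(\hX_k+\pi\Xi_k)&\text{on }B_k^c,\\
\cR(\hX_k+w\gamma(\hX_k,x_{s'},a)z)&\text{if }y_k=(s',a,z),\end{cases}
\]
where $w$ is the player's weight for the first shock of period $k$. The rounding uses a fresh private lottery variable revealed at $t_{k+1+\iota}$, the same one as in $\Psi_k$. The chain is \emph{prompt} if $\iota=0$ and \emph{delayed} if $\iota=1$. Its reward $\hJ$ is the sum of $g(\hX_L,\sM_L(\theta))$ and of the second components of $\one_{B_k^c}\Psi_k$, $k<L$. Its empirical distribution is $\hm_k=\av{\delta_{S_k}}$.

We say that the run is \emph{generated} by a profile $\alpha$ if, on $B_k$,
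\begin{equation}\label{eq:gen}
y_k=(S'_k,[\alpha'_\tau],[z]),
\end{equation}
where $(\tau,z,\omega')$ is the first shock of period $k$ and $S$ is the prompt chain of $\alpha$.

\begin{lemma}[Uniform discretization]\label{lem:approx}
For every $\eta>0$ one can choose $K,\delta,h$ with the following property. Let a run be generated by $\alpha$, and suppose that the prompt chain of $\alpha$ satisfies $\EE|\hm_k-m_k|_1\approx0$ for all $k\le L$. Then, up to negligible terms,
\[
\cW(\cL(\mu^\alpha),\cL(m_L))\le\eta\qquad\text{and}\qquad|J(\beta;\alpha)-\EE\hJ|\le\eta,
\]
where $\hJ$ is the reward of the prompt or the delayed chain of any control $\beta$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:wp} we may use the truncated dynamics, at a cost of $C/K$. We write $o_h(1)$ for terms that vanish as $h\to0$ for fixed $K,\delta$, uniformly in everything else. Let $Y$ be the step process of the prompt chain of $\alpha$. For the chain of $\beta$, let $Z_t=\hX_{j-\iota}$ on $[t_j,t_{j+1})$, with $\hX_{-1}=0$. Both processes are adapted.

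Since own noises keep their law in $(\cG_t)$,
\begin{equation}\label{eq:mom}
\EE\bigl[|\Xi_k|^2\,\big|\,\text{all shocks}\bigr]\le Ch,\qquad \EE|\Xi_k|^6\le C .
\end{equation}
As $\PP(B_k)\le\Lambda_nh$, one step of any chain has mean square $o_h(1)$. The hypothesis and Lemma~\ref{lem:cut} with $\phi=\mathrm{id}$ give $\EE\|\sM_k(\theta)-M^Y_{t_k}\|_*\approx0$. Hence, for $k+\iota\le L$,
\begin{equation}\label{eq:env}
\EE\|\sM_k(\theta)-M^Y_{t_{k+\iota}}\|_*^2\le o_h(1)+\text{negligible}.
\end{equation}

Fix $t\in[t_j,t_{j+1})$ with $t\le T$. Let $\Sigma_k$ be the contribution of the shocks of period $k$ to the last integral of $\Phi^K(Z,\beta;Y,\alpha)$. On period $k+\iota$ we have $Z_{s-}=\hX_k$. So $\Phi^K_t(Z,\beta;Y,\alpha)$ becomes $\sum_{k<j-\iota}(\Xi_k+\Sigma_k)$ after the following changes, whose costs we measure in mean square:
\begin{itemize}
\item removing the atoms with $|z|\le\delta$, which costs $C\delta$ by \eqref{eq:tails};
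\item removing the own jumps with $|e|>1/h$, which costs $C\nu(|e|>1/h)$;
\item removing from each integral a set of times of length at most $2h$, which costs $C_Kh$;
\item replacing $M^Y$ by $\sM_k(\theta)$ on period $k+\iota$, which is controlled by \eqref{eq:env}.
\end{itemize}
On the other hand, $Z_t=\sum_{k<j-\iota}(\hX_{k+1}-\hX_k)$. By \eqref{eq:gen},
\[
\hX_{k+1}-\hX_k-\Xi_k-\Sigma_k=(\text{rounding error})+\one_{B_k^c}(\pi\Xi_k-\Xi_k)+E_k,
\]
where
\[
E_k=\one_{B_k}\bigl(w\gamma(\hX_k,Y'_{t_k},[\alpha'_\tau])[z]-\Sigma_k-\Xi_k\bigr).
\]
The first two terms have $L^2$ norm at most $Ch^2$, the second by the sixth moment in \eqref{eq:mom}. Their sums over $k$ have $L^2$ norm at most $Ch$.

For the last term, condition on the shocks, and let $\mathsf n$ be their number in $[0,T]$. At most $\mathsf n$ of the $E_k$ are nonzero. Suppose that no two shocks are within time $2h$ of each other. On $B_k$ we then have $\Sigma_k=w\gamma(\hX_{k-\iota},Y'_{t_k},\alpha'_\tau)z$, and period $k-1$ contains no shock. By \eqref{eq:mom}, both $\Xi_k$ and $\hX_k-\hX_{k-\iota}$ have conditional mean square at most $Ch$. The event that two shocks are within $2h$ has probability at most $C_\delta h$, and on it $\sum_k|E_k|$ has conditional $L^2$ norm at most $C_K\mathsf n$. Since $\mathsf n$ is Poisson with bounded mean, all these errors, and the rounding of $z$, contribute $o_h(1)$ to $\EE(\sum_k|E_k|)^2$.

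It remains to account for the rounding of $\alpha'_\tau$. The function $\gamma$ is uniformly continuous when its two state arguments stay in a fixed ball. By Doob's inequality in $(\cG_t)$ and the bounds above, every chain satisfies $\EE\max_k|\hX_k|^2\le C_{K,\delta}$. By the compensation formula, the probability that a source has $|Y'_{\tau-}|>\rho$ at some shock is at most $C_{K,\delta}/\rho^2$. So both arguments stay in a fixed ball with probability close to one, uniformly in $h$. As $\gamma$ is bounded, this error also contributes $o_h(1)$.

We have shown that
\[
\|Z-\Phi^K(Z,\beta;Y,\alpha)\|^2\le C\delta+o_h(1)+\text{negligible}.
\]
Apply this first with $(Z,\beta,\iota)=(Y,\alpha,0)$ and then in general. By \eqref{eq:stab}, both $\|X-Y\|^2$ and $\|X^\beta-Z\|^2$ are at most $C_K\delta+o_h(1)$, up to negligible terms.

The bound on $\cW$ follows, because labels are moved by at most $1/r$ and $\EE|\hm_L-m_L|_1\approx0$. The bound on payoffs follows from the Lipschitz continuity of $f$ and $g$ and from \eqref{eq:env}. The periods with a shock and the shift by $\iota h$ only add $o_h(1)$. We conclude by choosing $K$, then $\delta$, then $h$.
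\end{proof}

\subsection{The effect of one period on the population}

\begin{lemma}[A period with a shock]\label{lem:shock}
Suppose that the states $S_k$ of a chain are functions of $\cF_{t_k}$-measurable variables, own noises and lotteries. This is always the case for a prompt chain. Then
\[
\EE\bigl[\one_{B_k}|\hm_{k+1}-\hm_k\Gamma_{y_k}|_1\bigr]\approx0 .
\]
\end{lemma}

\begin{proof}
Let $\omega'$ be the source of the first shock, and let $y_k=(s',a,z)$. In all our uses the run satisfies \eqref{eq:gen}, and we assume this from now on. In particular $\theta_{s'}=\theta'$. Average $\hm_{k+1}$ over the rounding and, if $n=\infty$, over the weights. For finite $n$ the roundings are independent, so this changes $\hm_{k+1}$ by at most $(|\sS_{k+1}|/n)^{1/2}$ in mean. For $n=\infty$ it changes nothing. The mass of $(s,x)$ becomes $\av{\one_{\{S_k=s\}}\kappa_\phi}$, where
\[
\phi(w)=\PP\bigl(\cR(x_s+w\gamma(x_s,x_{s'},a)z)=x\bigr).
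\]
Its mass under $\hm_k\Gamma_{y_k}$ is $\av{\one_{\{S_k=s\}}\overline\bG\phi(\theta,\theta')}$. These continuous functions $\phi$ are indexed by a finite set that does not depend on $r$. The remaining error is therefore at most $\sum_\phi\sum_s|\av{\one_{\{S_k=s\}}D_\phi}|$. Given $B_k$ and the states $S_k$ of all players, the source has law $\PP^1$. Lemma~\ref{lem:cut} concludes the proof.
\end{proof}

The next lemma says that information about other players does not enlarge what a player, or the population, can achieve in one period.

\begin{lemma}[A period of controlled motion]\label{lem:move}
Consider the prompt chain of an arbitrary control, and write $H=H(\hX_k,\sM_k(\theta),\xi)$. For every vector $\xi$ and every $s\in\sS_k$,
\begin{equation}\label{eq:move}
\EE[\xi\cdot\Psi_k\,|\,\cG_{t_k}]\le H,\qquad
\EE\,\bigl\langle\one_{\{S_k=s\}}(\xi\cdot\Psi_k-H)\bigr\rangle^+\le C|\xi|_\infty\,n^{-1/2},
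\end{equation}
where $n^{-1/2}=0$ for $n=\infty$.
\end{lemma}

\begin{proof}
The roundings are independent, so we may average $\Psi_k$ over them at a cost of $C|\xi|_\infty n^{-1/2}$ in the second inequality. Then $\xi\cdot\Psi_k$ is a bounded Lipschitz function of $\Xi_k$ plus the time integral of a bounded function of time and action.

The control is a limit in $dt\otimes\PP$-measure of adapted step processes with finitely many values, for the separable metric on $A$ obtained by adding $\one_{\{[a]\ne[\tilde a]\}}$ to the given one. Along this approximation $\xi\cdot\Psi_k$ converges in $L^1$. We may thus assume that the control takes values in a finite set $A_0$, is constant on the cells of a deterministic partition of the period, and is known at the start of each cell.

For each of the finitely many values of $(\hX_k,\sM_k(\theta))$, maximize the mean of $\xi\cdot\Psi$ over $A_0$-valued feedback rules on this partition, by backward induction with the accumulated increment as state. An optimal rule is a program, so the optimal value is at most $H$. Let $\Upsilon_l$ be the value function at the $l$-th partition point, evaluated along the given control, plus the running reward collected so far. The increments of the own noise are independent of the past of $(\cG_t)$. Hence $\Upsilon$ is a supermartingale. It is bounded by $C|\xi|_\infty$, starts at or below $H$, and ends at $\xi\cdot\Psi_k$. This proves the first inequality. For $n=\infty$ it also proves the second, since $\cF^0_\infty\subset\cG_{t_k}$.

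Let $n<\infty$, and write $\Upsilon^i=\Upsilon^i_0+\mathfrak m^i-\mathfrak a^i$ for the Doob decomposition of player $i$. For a supermartingale with values in $[0,c]$, the terminal value of the increasing part has second moment at most $2c^2$. The terminal value of $\mathfrak m^i$ therefore has second moment at most $C|\xi|^2_\infty$, whatever the partition. Given the past, the increment of $\mathfrak m^i$ over a cell depends only on the own noise of player $i$. So the martingales $\mathfrak m^i$ are orthogonal. Since $\xi\cdot\Psi_k-H$ is at most the terminal value of $\mathfrak m^i$ and $S_k$ is known at $t_k$, the second inequality follows.
\end{proof}

\section{Limits of approximate Nash equilibria}\label{sec:nash}

Fix $\eta>0$ and choose $K,\delta,h$ as in Lemma~\ref{lem:approx}. Every run in this section is generated by a profile. We say that a chain \emph{realizes} a reply $\rb$ if, for all $k<L$, it satisfies the hypothesis of Lemma~\ref{lem:shock} and
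\begin{equation}\label{eq:realize}
\EE\Bigl[\one_{B_k^c}\sum_s\bigl|\av{\one_{\{S_k=s\}}\Psi_k}-\hm_k(s)\,\overline\Psi\bigl(x_s,\sM_k(\theta_s),\rb(y_{\le k},s)\bigr)\bigr|_1\Bigr]\approx0 .
\end{equation}
For instance, \eqref{eq:realize} holds if on $B_k^c$ each player executes the program $\rb(y_{\le k},S_k)$ in period $k+\iota$, with a fresh private lottery variable, and this program is known when that period starts. Indeed, the vectors $\Psi_k$ of different players are then conditionally independent with the stated means. The left side is at most $C_{K,h}|\sS_k|n^{-1/2}$.

\begin{lemma}\label{lem:match}
\emph{(i)} If a chain realizes $\rb$, then $\EE|\hm_k-m^\rb_k|_1\approx0$ for all $k$, and $\EE\hJ\approx\EE\,\mathsf j(\rb,y)$.

\emph{(ii)} Let the run be generated by a profile $\alpha$ whose prompt chain realizes $\ob$. Let $q$ be a plan such that $q(\cdot\,|\,y_{<k})$ is the conditional law of $y_k$ given $y_{<k}$ and $B_k^c$. Then the total variation distance between $\cL(y)$ and $\PP^q$ is negligible, and $\dist(\cO(\alpha),\cO(q))\le2\eta$ up to a negligible term.
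\end{lemma}

\begin{proof}
(i) We have $|\hm_0-m_0|_1\le r/n$. By \eqref{eq:realize} and Lemma~\ref{lem:shock}, $\hm_{k+1}$ is obtained from $\hm_k$, up to an error of negligible mean, by the Markov kernel that takes $m_k^\rb$ to $m^\rb_{k+1}$. Markov kernels are contractions in $\ell^1$, so the first claim follows by induction. The second claim then follows from the reward component of \eqref{eq:realize}.

(ii) Let $\tau$ be the first shock time after $t_k$, and let $F_t=\av{\one_{\{S_k=s,\,[\alpha_{t_k+t}]=a\}}}$. We use the compensation formula, followed by the identity $\PP(B_k^c\,|\,\cF^0_{t_k+t})=\one_{\{\tau>t_k+t\}}e^{-\Lambda_n(h-t)}$. This gives
\begin{equation}\label{eq:mark}
\begin{split}
\PP\bigl(y_k=(s,a,z)\,\big|\,\cF^0_{t_k}\bigr)
&=\nu^h_n(z)\,\EE\Bigl[\int_0^h\one_{\{\tau>t_k+t\}}F_t\,dt\Bigm|\cF^0_{t_k}\Bigr]\\
&=\nu^h_n(z)\,\EE\Bigl[\int_0^he^{-\Lambda_nt}F_t\,dt\Bigm|\cF^0_{t_k},B_k^c\Bigr].
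\end{split}
\end{equation}
By the third component of \eqref{eq:realize} and by (i), we may replace the last integral by $m_k(s)Q_{y_k(s)}(a)$, and $\nu_n^h$ by $\nu_\infty^h$. The error, summed over all marks, has negligible mean. Conditioning on $y_{<k}$ then yields the second line of \eqref{eq:plan}. The first line holds exactly, with $\Lambda_n$ in place of $\Lambda_\infty$.

The total variation distance between two laws of histories is at most the sum of the mean distances between their transition probabilities. It is therefore negligible. The bound on the outcomes follows from this, from (i) and from Lemma~\ref{lem:approx}.
\end{proof}

\begin{proposition}[From profiles to plans]\label{prop:A}
For every profile $\alpha$ of game $n\le\infty$ there is a plan $q$ such that, up to negligible terms,
\[
\dist(\cO(\alpha),\cO(q))\le2\eta,\qquad \sV(q)\le V(\alpha)+\eta .
\]
\end{proposition}

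\begin{proof}
We construct a run together with the prompt chain of $\alpha$. Suppose that $y_{<k}$ and $S_k$ have been defined. On $B_k$, define $y_k$ by \eqref{eq:gen}. On $B_k^c$, choose for each $s$ a program $y_k(s)$ in a fixed $1/r$-net that minimizes the corresponding term of \eqref{eq:realize}.

By convex duality, the $\ell^1$ distance from $\av{\one_{\{S_k=s\}}\Psi_k}$ to $\hm_k(s)\cK(x_s,\sM_k(\theta_s))$ equals
\[
\sup_{|\xi|_\infty\le1}\bigl\langle\one_{\{S_k=s\}}(\xi\cdot\Psi_k-H)\bigr\rangle .
\]
The bracket is $C$-Lipschitz in $\xi$. Apply Lemma~\ref{lem:move} on finer and finer finite subsets of the unit ball. For fixed $r$, the mean of the supremum tends to zero as $n\to\infty$, uniformly in $\alpha$, and it vanishes for $n=\infty$. The restriction to the net adds at most $\sum_s\hm_k(s)/r=1/r$. Thus the chain realizes $\ob$.

Define $q$ as in Lemma~\ref{lem:match}(ii), and arbitrarily after histories of probability zero. That lemma gives the first inequality.

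Now let $\rb$ be a reply. It cannot be executed in period $k$, because $y_k$ is only known at $t_{k+1}$. We define a control $\beta$ together with its delayed chain $\tilde S$ as follows. On $B_k^c$, the player executes $\rb(y_{\le k},\tilde S_k)$ during period $k+1$. At all other times she uses a fixed action. The state $\tilde S_k$ is a function of $\cF_{t_k}$-measurable variables, the own noise of period $k$, and a lottery at $t_{k+1}$. So $\beta$ is predictable and $\tilde S$ realizes $\rb$. By Lemmas~\ref{lem:match} and~\ref{lem:approx}, up to negligible terms,
\[
\EE^q\,\mathsf j(\rb,y)\approx\EE\,\mathsf j(\rb,y)\approx\EE\hJ\le J(\beta;\alpha)+\eta\le V(\alpha)+\eta .
\]
We take the supremum over $\rb$.
\end{proof}

\begin{proposition}[From plans to profiles]\label{prop:B}
For every plan $q$ there is a profile $\alpha$ of game $n\le\infty$ such that, up to negligible terms,
\[
\dist(\cO(\alpha),\cO(q))\le2\eta,\qquad V(\alpha)\le\sV(q)+\eta .
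\]
\end{proposition}

\begin{proof}
We define $\alpha$, its prompt chain $S$ and a run recursively. At time $t_k$, a fresh public lottery variable selects a policy $\pol_k$ with law $q(\cdot\,|\,y_{<k})$. Each player executes $\pol_k(S_k)$ during period $k$. We put $y_k=\pol_k$ on $B_k^c$, and define $y_k$ by \eqref{eq:gen} on $B_k$. This chain realizes $\ob$, so Lemma~\ref{lem:match}(ii) gives the first inequality.

Let $\beta$ be any control. Let $\tilde S$ be its prompt chain, $\tilde m_k=\av{\delta_{\tilde S_k}}$, and $\tilde R_k$ its reward at step $k$. The lottery that selects $\pol_k$ is not revealed before $t_k$. Hence $\pol_k$ has law $q(\cdot\,|\,y_{<k})$ conditionally on $(y_{<k},\tilde m_k)$.

Apply the first inequality of \eqref{eq:move} with
\[
\xi=\bigl(v_{k+1}((y_{<k},\pol_k),(\tilde S_k,\cdot)),\,1,\,0\bigr).
\]
This is allowed because $\xi$ is $\cG_{t_k}$-measurable and takes finitely many values. We obtain
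\[
\EE\bigl[\one_{B_k^c}\bigl(\tilde R_k+v_{k+1}(y_{\le k},\tilde S_{k+1})\bigr)\bigr]\le\EE\bigl[\one_{B_k^c}u_k(y_{\le k},\tilde S_k)\bigr].
\]
On $B_k$ the reward is zero, and Lemma~\ref{lem:shock} applied to $\tilde S$ gives
\[
\EE\bigl[\one_{B_k}v_{k+1}(y_{\le k},\tilde S_{k+1})\bigr]\approx\EE\bigl[\one_{B_k}u_k(y_{\le k},\tilde S_k)\bigr].
\]

By \eqref{eq:mark} and the replacement that follows it, the probability of the mark $(s,a,z)$ given $\cF^0_{t_k}$ is $\nu_\infty^h(z)m_k(s)Q_{\pol_k(s)}(a)$, up to errors whose sum has negligible mean. Averaging over $\pol_k$, we see that the law of $y_k$ given $(y_{<k},\tilde m_k)$ is within negligible mean distance of $\PP^q(\cdot\,|\,y_{<k})$. Consequently
\[
\EE\,u_k(y_{\le k},\tilde S_k)=\EE\sum_s\tilde m_k(s)\,u_k(y_{\le k},s)\approx\EE\,v_k(y_{<k},\tilde S_k).
\]
Summing over $k$ gives $\EE\hJ\le\EE\,v_0(\tilde S_0)\approx\sV(q)$, up to negligible terms that are uniform in $\beta$. Lemma~\ref{lem:approx} concludes the proof.
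\end{proof}

We can now prove the main result.

\begin{theorem}[Limit theorem]\label{thm:main}
Suppose that Assumptions~\ref{ass:coef} and~\ref{ass:levy} hold and that $\zeta^n\to\bG$. Then the graphon game has an $\varepsilon$-equilibrium for every $\varepsilon>0$. Moreover, for every $\varepsilon>0$ there is $n_0$ such that the following holds for all finite $n\ge n_0$.
\begin{itemize}
\item[(i)] For every profile $\alpha$ of the $n$-player game there is a profile $\tilde\alpha$ of the graphon game with
\[
\dist(\cO(\alpha),\cO(\tilde\alpha))\le\varepsilon,\qquad \cE(\tilde\alpha)\le\frac1n\sum_{i=1}^n\epsilon_i(\alpha)+\varepsilon .
\]
\item[(ii)] For every profile $\tilde\alpha$ of the graphon game there is a profile $\alpha$ of the $n$-player game with
\[
\dist(\cO(\alpha),\cO(\tilde\alpha))\le\varepsilon,\qquad \frac1n\sum_{i=1}^n\epsilon_i(\alpha)\le\cE(\tilde\alpha)+\varepsilon .
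\]
\end{itemize}
\end{theorem}

\begin{proof}
Take $\eta=\varepsilon/11$. Choose $r$, and then $n_0$, so that the negligible terms in Propositions~\ref{prop:A} and~\ref{prop:B} are at most $\eta$ for $n_0\le n\le\infty$, and so that $\varpi(1/n_0)\le\eta$.

Start from a profile in either game. Pass to a plan by Proposition~\ref{prop:A}, and then to a profile in the other game by Proposition~\ref{prop:B}. The outcome, and in particular the payoff $J$, moves by at most $6\eta$. The value $V$ increases by at most $4\eta$. So $\cE$ increases by at most $10\eta$. By Lemma~\ref{lem:few}, $\cE$ and $\frac1n\sum_i\epsilon_i$ differ by at most $\eta$ in the finite game. This proves (i) and (ii).

For existence, take a plan with $\sV-\sJ\le\eta$ from Lemma~\ref{lem:exist}, and apply Proposition~\ref{prop:B} with $n=\infty$.
\end{proof}

\begin{corollary}[The set of limits]\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, the set $\cN(\bG)$ is nonempty and compact, and:
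\begin{itemize}
\item[(a)] if $\alpha^n$ are $n$-player profiles with $\frac1n\sum_i\epsilon_i(\alpha^n)\to0$, then $\dist(\cO(\alpha^n),\cN(\bG))\to0$;
\item[(b)] every point of $\cN(\bG)$ is the limit of $\cO(\alpha^n)$ for some $n$-player profiles with $\max_i\epsilon_i(\alpha^n)\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
For fixed discretization parameters, the outcomes of plans lie in a compact set, because $\sS_L$ is finite. By Proposition~\ref{prop:A}, the set of all outcomes of the graphon game is totally bounded. So $\cN(\bG)$ is a decreasing intersection of nonempty compact sets. These sets converge to it in Hausdorff distance, and (a) follows from Theorem~\ref{thm:main}(i).

Given a point of $\cN(\bG)$, Theorem~\ref{thm:main}(ii) and a diagonal argument give $n$-player profiles whose outcomes converge to it and for which $\cE\le\rho_n^2$, where $0<\rho_n\to0$. At most $\rho_nn$ players have $\cE_i>\rho_n$. Let each of them switch to a control that maximizes $J_i(\cdot\,;\alpha)$ up to $\rho_n$, where $\alpha$ is the old profile. By Lemma~\ref{lem:few}, the outcome moves by at most $\varpi(\rho_n)$, and the new profile has $\max_i\epsilon_i\le\rho_n+2\varpi(\rho_n)+\varpi(1/n)$.
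\end{proof}

\begin{example}[Sampling with weights or with probabilities]\label{ex:sampling}\upshape
Let $d=1$, $A=[0,1]$, $b=\sigma=\ell=g=0$, and
\[
\gamma(x,x',a)=a,\qquad f(x,M,a)=aF(M)-\frac{a^2}2,\qquad F(M)=\Bigl|\int e^{\mathrm{i}x'}M(dx')\Bigr| .
\]
The action is an exposure to jump risk, and it pays more when the neighbors are aligned. A deviation does not affect the player's own state, so $\cE(\alpha)=\frac12\EE\int_0^T(\alpha_t-F(M^X_t))^2dt$. Substituting $\alpha_t=F(M^X_{t-})$ in \eqref{eq:dyn} gives an equation to which the proof of Proposition~\ref{prop:wp} applies. Its solution is an exact equilibrium. By Gronwall's lemma on $[0,\tau_K)$, all $\varepsilon$-equilibria converge to it as $\varepsilon\to0$. Thus $\cN(\bG)$ is a single point.

Consider the constant graphon $1/2$. Sampling it with weights gives $\zeta^n_{ij}=1/2$ and $\bG\equiv\delta_{1/2}$. All players then have the same state, and the equilibrium exposure is constantly $1/2$.

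Sampling it with probabilities gives Erd\H{o}s--R\'enyi graphs, which converge almost surely to $\bG\equiv\mathrm{Bernoulli}(1/2)$. The process $a_t=F(M^X_t)=\frac12|\av{e^{\mathrm{i}X_t}}|$ is public, and each atom multiplies $\av{e^{\mathrm{i}X}}$ by $(1+e^{\mathrm{i}a_{s-}z})/2$. Hence
\[
a_t=\frac12\prod_{(s,z,\omega')\in N^0,\ s\le t}\Bigl|\cos\frac{a_{s-}z}{2}\Bigr| .
\]
For $\lambda=0$ the two equilibria agree. For $\lambda>0$ the second one is a random decreasing process, although the two networks have the same limit in the ordinary cut norm.
\end{example}

\section{Necessity of graph convergence}\label{sec:rigid}

In this section the networks are simple graphs. The \emph{unlabeled} outcome is obtained by dropping $U$ from $\mu^\alpha$. It does not depend on the numbering of the players.

We use the following facts from \cite{BCLSV} and \cite[Chapter 11]{Lov}. A graph sequence is \emph{convergent} if the homomorphism density of every finite simple graph converges. Every sequence has a convergent subsequence. If $\zeta^n$ is convergent, there is a graphon $G$ with the limiting densities such that $\|\zeta^n-G\|_\square\to0$ after a suitable renumbering of the vertices. Finally, let $\mathbb G(k,G)$ be the random graph with independent uniform labels $U_1,\dots,U_k$ and conditionally independent edges of probabilities $G(U_j,U_l)$. The laws of these graphs determine all the densities of $G$.

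We define a \emph{test game} in dimension $d=2$ by
\[
b=\sigma=\ell=f=g=0,\qquad \gamma(x,x',a)=(1,\arctan x'_1).
\]
All its profiles are Nash equilibria, and they have the same outcome. Let $\Pi(G)$ be the law of $\av{\delta_X}$ in the corresponding graphon game with $\bG=\mathrm{Bernoulli}(G)$.

\begin{proposition}[Identification of the graphon]\label{prop:ident}
Fix $\lambda>0$. Then $\Pi(G)$ determines the law of $\mathbb G(k,G)$ for every $k$.
\end{proposition}

\begin{proof}
Let $I_+=\{v:\int G(u,v)\,du>0\}$ and let $p$ be its measure. Call an atom of $N^0$ \emph{visible} if the label of its source is in $I_+$. At an atom $(\tau,z,\omega')$, a player jumps by $wz(1,\arctan\beta_\tau)$. Here $w\in\{0,1\}$, and $\beta_\tau$ denotes the first coordinate of the state $X'_{\tau-}$ of the source. There are no other jumps.

The space of RCLL paths embeds in $\cX$ as a Borel set with its usual $\sigma$-field. So $\Pi(G)$ determines the joint law of the RCLL paths of infinitely many independent players facing the same $\omega^0$. Almost surely, every visible atom hits one of these players, and no other atom does. Hence $\Pi(G)$ determines the law of the point process of the triples $(\tau,z,\beta_\tau)$ of visible atoms in $[0,T]$.

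The visible atoms with $|z|>\rho$ arrive at rate $p\lambda/\rho$, so $p$ is determined. If $p=0$, then $G=0$ almost everywhere. Otherwise, condition on there being exactly $k$ of them in $[0,T]$. Let $\tau_1<\dots<\tau_k$ be their times and $\rho\xi_1,\dots,\rho\xi_k$ their sizes. The $\xi_j$ are independent, with density $1/(2\xi^2)$ on $|\xi|>1$. The sources are independent players with labels $U_j$ uniform on $I_+$. The remaining atoms form an independent Poisson measure. Invisible atoms almost surely have weight zero for these sources, so
\[
\beta_{\tau_j}=\rho\sum_{l<j}w_{jl}\,\xi_l+\Theta_j .
\]
Here the $w_{jl}$ are, given the labels, independent Bernoulli variables of parameters $G(U_j,U_l)$, and they are independent of the sizes. The term $\Theta_j$ collects the atoms with $|z|\le\rho$, so that
\[
\EE\Theta_j^2\le T\int_{|z|\le\rho}z^2\,\nu_\infty(dz)=\lambda T\rho .
\]
As $\rho\to\infty$, the conditional law of $(\xi_j,\beta_{\tau_j}/\rho)_{j\le k}$ therefore converges to the law of
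\[
\Bigl(\xi_j,\ \sum_{l<j}w_{jl}\,\xi_l\Bigr)_{j\le k},
\]
which is thus determined by $\Pi(G)$. The subset sums of $\xi_1,\dots,\xi_k$ are almost surely distinct, so $(w_{jl})_{l<j}$ is a measurable function of this vector.

We have recovered $p$ and, for every $k$, the law of $\mathbb G(k,G)$ given that all labels are in $I_+$. Vertices with labels outside $I_+$ are almost surely isolated. The laws of $\mathbb G(k,G)$ follow.
\end{proof}

\begin{theorem}[Convergence of games and convergence of graphs]\label{thm:rigid}
Suppose that Assumption~\ref{ass:levy} holds with $\lambda>0$, and let $\zeta^n$ be simple graphs. The following are equivalent.
\begin{itemize}
\item[(i)] The graph sequence is convergent.
\item[(ii)] For every $d$ and all coefficients satisfying Assumption~\ref{ass:coef}, there is a nonempty compact set of unlabeled outcomes with properties \emph{(a)} and \emph{(b)} of Corollary~\ref{cor:main}.
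\item[(iii)] In the test game, $\frac1n\sum_i\delta_{X_i}$ converges in law.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (i). Renumber the vertices so that $\zeta^n\to\mathrm{Bernoulli}(G)$. Dropping the labels is a Lipschitz map on outcomes, so (ii) follows from Corollary~\ref{cor:main}.

Assume (ii). The test game has only one outcome for each $n$, so property (b) gives (iii).

Assume (iii), and take a convergent subsequence of the graphs, with limit $G$. By Corollary~\ref{cor:main}, the limit in (iii) has law $\Pi(G)$. By Proposition~\ref{prop:ident}, all such subsequential limits have the same homomorphism densities. This gives (i).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

When symmetric jumps with Zipf tails are passed along a dense network, the limiting game has a common noise that the players themselves produce. For bounded Lipschitz coefficients and open-loop controls with public randomization, this game describes exactly the limits of approximate Nash equilibria. The successive sources of systemic jumps form a random sample of vertices, and their states record the links between them. For this reason the limit can depend on every subgraph density of the network.

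Several questions remain. We have not treated closed-loop equilibria, asymmetric tails or sparse networks, and the existence of exact equilibria of the graphon game is left open. In our model a player can hedge incoming shocks through her state, but not through her current action. Allowing the latter would require a substitute for the delay used in Proposition~\ref{prop:A}.

\begin{thebibliography}{99}\small

\bibitem{ADW} R. Abraham, J.-F. Delmas and J. Weibel. Probability-graphons: limits of large dense weighted graphs. arXiv:2312.15935.

\bibitem{ACS} H. Amini, Z. Cao and A. Sulem. Stochastic graphon games with jumps and approximate Nash equilibria. arXiv:2304.04112.

\bibitem{ADF} L. Andreis, P. Dai Pra and M. Fischer. McKean--Vlasov limit for interacting systems with simultaneous jumps. \emph{Stoch. Anal. Appl.} 36, 2018.

\bibitem{ACL} A. Aurell, R. Carmona and M. Lauri\`ere. Stochastic graphon games: II. The linear-quadratic case. \emph{Appl. Math. Optim.} 85, 2022.

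\bibitem{BCW} E. Bayraktar, S. Chakraborty and R. Wu. Graphon mean field systems. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{BB} J. Bergin and D. Bernhardt. Anonymous sequential games with aggregate uncertainty. \emph{J. Math. Econom.} 21, 1992.

\bibitem{BCLSV} C. Borgs, J. Chayes, L. Lov\'asz, V. S\'os and K. Vesztergombi. Convergent sequences of dense graphs I. \emph{Adv. Math.} 219, 2008.

\bibitem{CH} P. Caines and M. Huang. Graphon mean field games and their equations. \emph{SIAM J. Control Optim.} 59, 2021.

\bibitem{Dj1} M. F. Djete. Mean field games of controls: on the convergence of Nash equilibria. \emph{Ann. Appl. Probab.} 33, 2023.

\bibitem{Dj2} M. F. Djete. Non-exchangeable mean field games with moderate interactions and common noise. arXiv:2605.14901.

\bibitem{ELL} X. Erny, E. L\"ocherbach and D. Loukianova. Conditional propagation of chaos for mean field systems of interacting neurons. \emph{Electron. J. Probab.} 26, 2021.

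\bibitem{HMC} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.} 6, 2006.

\bibitem{KD} H. Kushner and P. Dupuis. \emph{Numerical Methods for Stochastic Control Problems in Continuous Time}. Second edition, Springer, 2001.

\bibitem{Lac} D. Lacker. A general characterization of the mean field limit for stochastic differential games. \emph{Probab. Theory Related Fields} 165, 2016.

\bibitem{LS} D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. \emph{Math. Oper. Res.} 48, 2023.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.} 2, 2007.

\bibitem{LLM} E. L\"ocherbach, D. Loukianova and E. Marini. Strong propagation of chaos for systems of interacting particles with nearly stable jumps. arXiv:2405.20831.

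\bibitem{Lov} L. Lov\'asz. \emph{Large Networks and Graph Limits}. American Mathematical Society, 2012.

\bibitem{LSz} L. Lov\'asz and B. Szegedy. Limits of compact decorated graphs. arXiv:1010.5155.

\bibitem{PO} F. Parise and A. Ozdaglar. Graphon games: a statistical framework for network games and interventions. \emph{Econometrica} 91, 2023.

\bibitem{Tan} H. Tanaka. Probabilistic treatment of the Boltzmann equation of Maxwellian molecules. \emph{Z. Wahrsch. Verw. Gebiete} 46, 1978.

\bibitem{default} \emph{A mean-field model of default contagion: common jumps from independent shocks}. Preprint, arXiv:2612.07323.

\end{thebibliography}

\end{document}
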